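# On Sampling under Prescribed Types of Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent random variables on $[0,1]$, with priors from a fixed finite family of smooth positive densities. Condition them on linear inequalities whose coefficient vectors come from a fixed set $\Gamma$. For which priors and which $\Gamma$ can the result be sampled efficiently? We classify every such pair. If a coordinatewise change of variables makes the priors log-concave and keeps the constraints convex, then a random walk in the original coordinates samples in polynomial time. In every other case there are exponentially narrow bottlenecks, and approximating the probability of the constraints is #BIS-equivalent or NP-hard. The criterion is explicit, and it yields sharp computational thresholds in the coefficients of the constraints.

**Keywords:** sampling, log-concavity, approximate counting, trichotomy

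## 1 Introduction

A planner holds independent forecasts of many demands, and then learns that certain groups of demands fit within their capacities. She has to condition on inequalities such as $X+Y\le c$. Another planner learns that certain supplies cover certain demands, and has to condition on inequalities such as $X+Y\le 3Z+c$. Each meets many different systems, but always built from the same few priors and the same types of inequality.

Huang and Kannan [10] showed that linear constraints can make a nearly log-concave product distribution hard to sample. Their reduction designs both the priors and the constraints, so it does not tell either planner whether her own problem is hard. We ask: *which priors can be combined with which types of constraint?*

**Model and definition.** A *language* $\Gamma$ is a nonempty set, possibly infinite, of rational vectors of length at least two with nonzero entries. A vector is *positive*, *negative* or *mixed* according to the signs of its entries. We call $\Gamma$ *two-signed* if both signs occur in it, and *monotone* if all its vectors are mixed and of length two.

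Fix $\Gamma$ and a finite family $\mathcal F$ of priors. An instance gives each of $n$ variables a prior from $\mathcal F$, and lists constraints $a\cdot(x_{i_1},\dots,x_{i_k})\le c$ with $a\in\Gamma$ and $c$ rational. Variables may repeat. Bounds $\pm x_i\le c$ are always allowed, and $0\le x_i\le1$ is always imposed. We write $K$ for the feasible region and $\mu$ for the product of the priors.

The *slack* of a constraint at $x$ is $(c-a\cdot x)/\|a\|_1$. The input includes an integer $D$ in unary and a rational point $x^\circ$ at which every slack is at least $1/D$.

**Smoothness.** Each $F\in\mathcal F$ is a positive $C^1$ density on $[0,1]$, computable to within $\delta$ in time polynomial in $1/\delta$. We write $G$ for its distribution function and $f=\log F$. Implicit constants may depend on $\Gamma$ and $\mathcal F$.

**Convexifiability.** We call $(\Gamma,\mathcal F)$ *convexifiable* if there are $C^2$ maps $T_F:(0,1)\to\mathbb R$ with $T_F'>0$, one for each $F\in\mathcal F$, such that:

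- (a) if $X$ has density $F$, then $T_F(X)$ has a log-concave density;
- (b) for all $a\in\Gamma$, $c\in\mathbb R$ and $F_1,\dots,F_k\in\mathcal F$, the set $\{(T_{F_1}(x_1),\dots,T_{F_k}(x_k)):x\in(0,1)^k,\ a\cdot x\le c\}$ is convex.

**Problem statement.** SAMPLE$(\Gamma,\mathcal F)$ asks for a sample within total variation distance $\epsilon$ of $\mu$ conditioned on $K$. INTEGRATION$(\Gamma,\mathcal F)$ asks for $\mu(K)$ within a factor $1\pm\epsilon$, with probability at least $3/4$. Polynomial time means polynomial in the input length and $1/\epsilon$.

Reductions are approximation-preserving in the sense of [7]. The problem #IS is to count the independent sets of a graph, and it cannot be approximated in polynomial time unless NP = RP. Its restriction to bipartite graphs is #BIS, the standard intermediate problem of approximate counting [7].

**Related work.** Applegate and Kannan [1] sample densities whose total deviation from log-concavity is $O(\log n)$. Huang and Kannan [10] rule out deviation $\omega(\log n\log\log n)$ for product distributions, assuming that 3SAT needs exponential randomized time. The product of $n$ copies of a fixed non-log-concave prior has deviation $\Theta(n)$, and neither result decides its complexity. Other algorithms beyond log-concavity give sufficient conditions for efficient sampling [3, 4, 16]. Zeng et al. [17] study exact integration under restrictions on the constraint graph.

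Classifications by constraint language are known for approximate counting over finite domains, notably the trichotomy of Dyer, Goldberg and Jerrum [8] and its conservative extension [5]. We know of no counterpart for general languages of linear inequalities on continuous variables.

We use several established ideas. Convexification by a change of variables is classical in optimization [2], as is the role of log-concave distribution functions in chance constraints [13]. Gadgets with two phases appear in [9, 14]. Linear programming duality between tractable structure and hard gadgets is used for finite-valued constraint problems in [15].

**Our results.** We show that convexifiability is the dividing line. Convexifiable pairs can be sampled and integrated in polynomial time, by an algorithm that does not need to know the maps $T_F$ (Section 3.2). For every other pair, integration is #BIS-equivalent if $\Gamma$ is monotone and NP-hard if it is not. These pairs also have exponentially narrow bottlenecks, with no complexity assumption (Section 3.3).

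We also list the convexifiable pairs (Section 3.1). Under $X+Y\le Z+c$, every prior that is not log-concave is NP-hard. Under $X+Y\le c$, only the distribution function has to be log-concave. A continuous scale joins these cases. For example, take the bimodal prior proportional to $e^{(x-1/2)^2/2}$ and the constraints $X+Y\le2\rho Z+c$. There is a critical $\rho^*\in(1,\infty)$ such that the problem is NP-hard for $0<\rho<\rho^*$ and polynomial for $\rho\ge\rho^*$.

## 2 Warm-up: Packing Constraints

Suppose that all vectors of $\Gamma$ are positive and that every $G$ is log-concave. This covers all nonincreasing densities, however far from log-concave. Take $T_F=\log G$. Then $T_F(X)$ has density $e^t$ on $(-\infty,0)$. The inverse of $T_F$ is convex, so each constraint $\sum_i a_iT_{F_i}^{-1}(t_i)\le c$ defines a convex set. Hence the pair is convexifiable.

To see why $G$ should matter for hardness too, replace a variable by a block of $N$ variables subject to the same constraints. Only their maximum affects the other variables, and its distribution function is $e^{N\log G}$. Any failure of concavity of $\log G$ is thus amplified by $N$. With general constraints both the maximum and the minimum of a block matter, so we will work with probabilities of intervals.

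## 3 General Case

Let $K_\delta$ be the set of points at which every slack is at least $\delta$.

**Lemma 1.** *For $\delta\le1/D$ we have $\mu(K_\delta)\ge(1-O(nD\delta))\,\mu(K)$.*

*Proof.* Contracting towards $x^\circ$ by the factor $1-D\delta$ maps $K$ into $K_\delta$. It multiplies volume by $(1-D\delta)^n$ and changes the log-density by $O(nD\delta)$. ∎

The following standard reduction lets us prove hardness for integration only.

**Proposition 1.** *If SAMPLE$(\Gamma,\mathcal F)$ can be solved in polynomial time, then so can INTEGRATION$(\Gamma,\mathcal F)$.*

*Proof.* Let $K^{(j)}$ be the intersection of $K$ with the cube of radius $(1+1/n)^j/D$ about $x^\circ$. These are instances over $\Gamma$, and they reach $K$ after $O(n\log D)$ steps. The first is a cube, so its measure is a product of one-dimensional integrals. Contracting towards $x^\circ$ shows that $\mu(K^{(j+1)})=O(\mu(K^{(j)}))$. Estimate the successive ratios by sampling, and multiply. ∎

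### 3.1 The Criterion

The *mirror image* of $(\Gamma,\mathcal F)$ replaces each $a$ by $-a$ and each $F(x)$ by $F(1-x)$. It is an equivalent pair.

**Theorem 1.** *A pair is convexifiable if and only if it or its mirror image satisfies one of the following.*

1. *Every $F$ is log-concave.*
2. *Every vector of $\Gamma$ is positive, and every $G$ is log-concave.*
3. *There are $\rho\ge1$ and $\theta>0$ with two properties. Every vector of $\Gamma$ is positive, or has exactly one negative entry, whose absolute value is at least $\rho$ times the sum of the others. For every prior, $\log(G(r)-G(l))$ is a concave function of $(e^{-\rho\theta l},e^{-\theta r})$ on $0<l<r<1$.*

**Main idea.** We replace the unknown maps $T_F$ by two numbers $\kappa_+$ and $\kappa_-$, which bound $T_F''/T_F'$ and $-T_F''/T_F'$ from above. For two-signed $\Gamma$, convexifiability becomes a system of linear inequalities in these two numbers. Its dual will supply the hard instances.

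**Some notation.** Encode an interval $[l,r]$ by $z=(z_-,z_+)=(-l,r)$, and put
$$L_F(z)=\log(G(r)-G(l)).$$
Both partial derivatives $\partial_\pm L_F$ are at least $\min F>0$. We write $\nabla^2L_F[v]$ for the second derivative in direction $v$. The system is

$$\nabla^2L_F[v]\le\kappa_-\,\partial_-L_F\,v_-^2+\kappa_+\,\partial_+L_F\,v_+^2\qquad(F\in\mathcal F,\ 0<l<r<1,\ v\in\mathbb R^2),\tag{1}$$

$$\sum_i\kappa_{\operatorname{sgn}a_i}|a_i|v_i^2\le0\qquad\Big(a\in\Gamma,\ \sum_i|a_i|v_i=0\Big).\tag{2}$$

Given maps $T_F$, let $\lambda_F=T_F''/T_F'$. Along a straight line in the new coordinates we have $x_i''=-\lambda_{F_i}(x_i)(x_i')^2$. With $v_i=\operatorname{sgn}(a_i)\,x_i'$, the function $\psi=a\cdot x$ therefore satisfies

$$\psi'=\sum_i|a_i|v_i,\qquad\psi''=-\sum_ia_i\lambda_{F_i}(x_i)v_i^2.\tag{3}$$

Condition (b) says that every such $\psi$ is quasiconvex.

**Lemma 2.** *Suppose the pair is convexifiable. If $\Gamma$ is two-signed, then (1)–(2) has a solution. If all vectors of $\Gamma$ are positive, then every $G$ is log-concave.*

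*Proof.* By quasiconvexity, $\psi'=0$ implies $\psi''\ge0$. Apply this to vectors $v$ supported on two positions.

- Two positive entries, with the same prior and point, give $\lambda_F\le0$.
- Two negative entries give $\lambda_F\ge0$.
- Entries $p>0$ and $-q<0$ give $\lambda_F(x)/p\le\lambda_{\tilde F}(y)/q$ for all priors $F,\tilde F$ and points $x,y$.

So for two-signed $\Gamma$ the numbers $\kappa_\pm=\sup_{F,x}(\pm\lambda_F(x))$ are finite. The prior and the point can be chosen separately at each position, which gives (2).

By Prékopa's theorem [12], marginals of log-concave functions are log-concave. Hence $L_F$ is concave as a function of $(T_F(l),T_F(r))$. By the chain rule, this is (1) with $-\lambda_F(l)$ and $\lambda_F(r)$ in place of $\kappa_-$ and $\kappa_+$, and that implies (1).

If all vectors are positive, then $T_F$ is concave. The logarithm of the distribution function of $T_F(X)$ is concave and increasing, so its composition with $T_F$, which is $\log G$, is concave. ∎

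The converse recovers a change of variables from a condition on pairs of points.

**Lemma 3.** *If $(\kappa_-,\kappa_+)$ satisfies (1), then $\kappa_-+\kappa_+\ge0$, and there are maps $T_F$ satisfying (a) with $-\kappa_-\le\lambda_F\le\kappa_+$. If (2) also holds, these maps satisfy (b).*

*Proof.* Put
$$A=\frac{f'+\kappa_-}{F},\qquad B=\frac{f'-\kappa_+}{F},\qquad m=G(r)-G(l).$$
With $U=-F(l)v_-$ and $V=F(r)v_+$, inequality (1) becomes

$$B(r)V^2\le A(l)U^2+(V-U)^2/m.\tag{4}$$

By continuity this holds for $0\le l<r\le1$. Taking $U=V$ and $l\to r$ gives $B\le A$, that is, $\kappa_-+\kappa_+\ge0$.

For $V=1$, the right side of (4) must be bounded below in $U$. This forces $1+A(l)m>0$, and the minimum is then $A(l)/(1+A(l)m)$. So
$$\omega(x)=\min_{0\le l\le x}\frac{A(l)}{1+A(l)(G(x)-G(l))}$$
is continuous and satisfies $B\le\omega\le A$. Using the minimizer for $x$ at a point $y>x$, we get
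$$\omega(y)\le\frac{\omega(x)}{1+\omega(x)(G(y)-G(x))}.$$
Thus the upper right Dini derivative satisfies $D^+\omega\le-F\omega^2$.

Let $\lambda=f'-F\omega$, which lies in $[-\kappa_-,\kappa_+]$, and define $T_F$ by $T_F'=\exp\int\lambda$. The density of $T_F(X)$ at $t=T_F(x)$ is $\varphi(x)=F(x)/T_F'(x)$, and $\varphi'=F\omega\varphi$. Its logarithmic derivative with respect to $t$ is $\omega\varphi$. Since
$$D^+(\omega\varphi)\le-F\omega^2\varphi+F\omega^2\varphi=0,$$
this derivative is nonincreasing. This proves (a).

For (b) we use the usual second-order test for quasiconvexity (cf. [6]). By (3), $\psi''\ge-\sum_i\kappa_{\operatorname{sgn}a_i}|a_i|v_i^2$. Subtracting $\psi'/\|a\|_1$ from every $v_i$ gives a vector to which (2) applies. So on any compact segment, $\psi''\ge-M|\psi'|$ for some constant $M$. By Grönwall's inequality, once $\psi'$ is positive it stays positive. Hence $\psi$ is quasiconvex. ∎

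*Proof of Theorem 1.* Case 1 is convexifiable by the identity map, and case 2 by Section 2. In case 3 take $(\kappa_-,\kappa_+)=(\rho\theta,-\theta)$. The concavity condition is then exactly (1). Inequality (2) is clear for positive vectors. If $a_0$ is the only negative entry and $\sum_i|a_i|v_i=0$, then Cauchy–Schwarz gives
$$a_0^2v_0^2\le\Big(\sum_{i\ne0}a_i\Big)\sum_{i\ne0}a_iv_i^2\le\frac{|a_0|}{\rho}\sum_{i\ne0}a_iv_i^2,$$
which is (2). So Lemma 3 applies.

Conversely, let the pair be convexifiable. If $\Gamma$ is not two-signed, Lemma 2 gives case 2 up to mirror image. Otherwise (1)–(2) has a solution. If that solution is $(0,0)$, Lemma 3 gives affine maps $T_F$, and we are in case 1.

If it is not, then $\kappa_-+\kappa_+\ge0$ lets us assume $\kappa_->0$, up to mirror image. By (2) no vector has two negative entries, so $\Gamma$ contains a mixed vector. For any mixed vector, let $P$ be the sum of its positive entries and $-Q$ its negative entry. Taking $v_i=1/P$ and $v_i=-1/Q$ on these positions in (2) gives $\kappa_+/P+\kappa_-/Q\le0$. So $\theta=-\kappa_+$ is positive, and $\rho=\kappa_-/\theta$ satisfies $1\le\rho\le Q/P$. This is case 3. ∎

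**Corollary 1.** *Let $F\propto e^{(x-1/2)^2/2}$. There is $\rho^*\in(1,\infty)$ such that, for rational $\rho>0$, the pair $(\{(1,1,-2\rho)\},\{F\})$ is convexifiable exactly when $\rho\ge\rho^*$.*

*Proof.* Let $R$ be the set of real $\rho\ge1$ for which (1) holds with $(\kappa_-,\kappa_+)=(\rho\theta,-\theta)$ for some $\theta\ge0$. By Lemma 3, $\theta=0$ cannot occur. The set $R$ is closed upwards. It is also closed, since (1) with $v_-=0$ bounds $\theta$.

We have $f'/F\le e^{1/8}/2<1$, so $B\le1/(1+\delta)$ for small $\theta,\delta>0$. For large $\rho$ we also have $A\ge1/\delta$. Then $A/(1+Am)\ge1/(\delta+m)\ge B$, so (4) holds and $R$ is nonempty.

If $1\in R$, then Lemma 3 gives $\lambda_F\equiv-\theta$, and $(f'+\theta)e^{\theta x}$ is nonincreasing. But its derivative at $1/2$ is positive. Hence $R=[\rho^*,\infty)$ with $\rho^*>1$, and Theorem 1 finishes the proof. ∎

### 3.2 Convexifiable Pairs

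**Theorem 2.** *If $(\Gamma,\mathcal F)$ is convexifiable, then SAMPLE$(\Gamma,\mathcal F)$ and INTEGRATION$(\Gamma,\mathcal F)$ can be solved in polynomial time.*

We run a grid walk as in [1], and use two results of Lovász and Simonovits [11].

- *Isoperimetry.* Let $\nu$ be log-concave on a convex body of diameter $\Delta$, partitioned into $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge t$. Then $\nu(S_3)\ge(t/\Delta)\min(\nu(S_1),\nu(S_2))$.
- *Mixing.* Let a lazy reversible chain have stationary law $\pi$. Suppose that the stationary flow out of each set $S$ with $s<\pi(S)\le1/2$ is at least $\phi\cdot(\pi(S)-s)$. From an initial law bounded by $O(1)\,\pi$, the total variation distance after $k$ steps is $O(s+e^{-k\phi^2/2})$.

*Proof.* The maps constructed in the proof of Theorem 1 are bi-Lipschitz, or equal to $\log G$ up to mirror image. In all cases $T_F'=\Omega(1)$, and $T_F$ varies by $O(\log(1/\delta))$ on $[\delta,1-\delta]$. The image of $K_\delta$ is convex by (b), and the image of $\mu$ is log-concave by (a). So in the original coordinates, $\mu$ on $K_\delta$ satisfies the isoperimetric inequality with $\Delta=O(\sqrt n\log(1/\delta))$.

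Divide $[0,1]^n$ into cubes of side $\delta$, where $1/\delta$ is a large polynomial. Let $\mathcal V$ be the set of cubes contained in $K$. They cover $K_\delta$. Weight each cube $Q$ by an approximation of $\mu(Q)$ within a factor $1\pm O(n\delta)$, and let $\pi$ be the normalized weight. The lazy Metropolis walk on $\mathcal V$ moves between cubes sharing a facet with probability $\Omega(1/n)$.

Given $S\subset\mathcal V$, let $S_3$ be the part of $K_\delta$ within distance $t$ of a facet between $S$ and $\mathcal V\setminus S$. Since $K_\delta$ is convex, the two remaining parts are at distance at least $t$. As $t\to0$, a facet of $Q$ contributes $O(t/\delta)\mu(Q)$ to $\mu(S_3)$. By isoperimetry and Lemma 1, the mixing hypothesis holds with
$$s=O(nD\delta),\qquad\phi=\Omega\big(\delta/(n\Delta)\big).$$

Now run the walk on $K^{(1)},K^{(2)},\dots$ from Proposition 1 in turn. The stationary law for $K^{(0)}$ is a product and can be sampled directly. Each stationary law is bounded by a constant times the next, and the errors of the stages add. A uniform point of the last cube solves SAMPLE, and Proposition 1 solves INTEGRATION. ∎

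### 3.3 All Other Pairs

**Theorem 3.** *Suppose $(\Gamma,\mathcal F)$ is not convexifiable.*

1. *There are instances with $n\to\infty$ and $D=O(1)$ in which two sets at $\ell_\infty$-distance $\Omega(1)$ each have conditional probability at least $1/2-e^{-\Omega(n)}$.*
2. *If $\Gamma$ is monotone, then INTEGRATION$(\Gamma,\mathcal F)$ is equivalent to #BIS.*
3. *Otherwise #IS reduces to INTEGRATION$(\Gamma,\mathcal F)$, so neither sampling nor integration is possible in polynomial time unless NP = RP.*

**Main idea.** When variables are replaced by large blocks, the conditioned distribution concentrates near the most probable boxes inscribed in a polytope. Duality turns the failure of convexifiability into a list of intervals and constraints with a positive total second derivative. We assemble these into a saddle point of a box problem, and cut the saddle down to two wells. The wells encode one bit.

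**Box programs.** A *box program* has finitely many *blocks*. Block $j$ has a prior $F_j$, a weight $p_j>0$ and a variable interval $[l_j,r_j]\subseteq[0,1]$. Its coordinates $-l_j$ and $r_j$ are its *ports*, of types $-$ and $+$. Let $z$ be the vector of all ports. The objective, to be maximized, is $\Phi(z)=\sum_jp_jL_{F_j}$.

The constraints are *caps* $z_e\le c$, and inequalities $\sum_i|a_i|z_{e_i}\le c$ in which $a\in\Gamma$ and port $e_i$ has type $\operatorname{sgn}a_i$. Such an inequality says that $a\cdot x\le c$ for every choice of points from the corresponding intervals. The *force* of port $e$ is $g_e=\partial\Phi/\partial z_e>0$.

**The dual certificate.** A *link* is a vector $a\in\Gamma$ with a weight $y>0$ and *velocities* $v_i$ satisfying $\sum_i|a_i|v_i=0$. Its position $i$ has type $\operatorname{sgn}a_i$ and force $y|a_i|$. We also assign velocities to ports. The *energy* of a port or position is its force times its squared velocity.

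**Lemma 4.** *There are finitely many links, and finitely many blocks with fixed intervals inside $(0,1)$ and with velocities, such that*
$$H:=\sum_jp_j\nabla^2L_{F_j}[v_j]>0,$$
*and for each type $\sigma$ the ports and the positions of type $\sigma$ have the same total energy $\mathcal E_\sigma$.*

*Proof.* Let $\Gamma$ be two-signed. By Lemma 3, the system (1)–(2) is infeasible. Two inequalities of the form (1) bound $\kappa_-$ and $\kappa_+$ from below. One or two of the form (2) then bound them from above. By compactness, some finite subsystem is infeasible. Farkas' lemma gives multipliers $p_j$ and $y$ under which the coefficients of $\kappa_\pm$ cancel and $H>0$.

Otherwise we may assume that all vectors are positive. By Section 2, $(\log G)''(r)>0$ for some prior and some $r$. So $\partial_+^2L_F>0$ at $[l,r]$ for small $l>0$. Take this block with velocities $(0,1)$, and any link with $v\ne0$, weighted to have the same energy. ∎

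**Assembling a saddle.** A position can only be filled by a port with the same type and the same velocity, whereas Lemma 4 balances only total energies. We repair this by averaging over many scales.

**Lemma 5.** *There are a box program with constraints $Cz\le Cz^\circ$, where all intervals of $z^\circ$ lie inside $(0,1)$, and two ports $e,e'$ with the following properties. Write $E=\ker C$ and $q(\xi)=\nabla^2\Phi(z^\circ)[\xi]$.*

1. *$\nabla\Phi(z^\circ)=C^{\mathsf T}y$ for a vector $y$ with positive entries.*
2. *$q$ takes a positive value on $E$, and is negative definite on $E\cap\{\xi_e=0\}$.*
3. *On $E$, the coordinate $\xi_{e'}$ is a fixed negative multiple of $\xi_e$.*
4. *If $\Gamma$ contains a mixed vector, then $e$ and $e'$ have opposite types. Otherwise some vector of $\Gamma$ has two entries of the type of $e$.*

*Proof.* The intervals chosen below form $z^\circ$, and every constraint is imposed so as to be tight there. The *load* on a port is its entry in $C^{\mathsf T}y$. We must make each load equal to the port's force.

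*Step 1: averaging.* The nonzero velocities in Lemma 4 generate a finitely generated subgroup of $\mathbb R^\times$. For any $\varepsilon>0$, a large box $S$ in this abelian group (a Følner set) satisfies $|wS\,\triangle\,S|\le\varepsilon|S|$ for each of these velocities $w$.

Replace every block and link by one copy for each $u\in S$. In copy $u$, multiply the velocities by $u$ and divide the weight by $u^2|S|$. This preserves $H$.

A *class* is a pair $(\sigma,w)$ of a type and a nonzero velocity. Its *supply* is the total energy of its ports, and its *demand* is that of its positions. An original port or position of velocity $w\neq0$ now has its energy spread uniformly over $wS$. So, as functions of the velocity, supply and demand of type $\sigma$ are both within $\varepsilon\mathcal E_\sigma$ in $\ell_1$ of $\mathcal E_\sigma\mathbf 1_S/|S|$.

For each class that occurs, add a block with a fixed prior and interval $[1/3,2/3]$. Put one of its ports in that class, and give the other velocity zero. Choose its weight so that supply strictly exceeds demand. This can be done with total added energy and total excess both $O(\varepsilon)$, so $H$ changes by $O(\varepsilon)$.

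*Step 2: links.* Add an *anchor* block with interval $[1/3,2/3]$ and both velocities zero. In each link, fill the positions of velocity zero with anchor ports of the right types. Fill the other positions with ports of their classes in all possible ways, and impose one constraint for each filling.

The *share* of a port is its force divided by the total force of the ports in its class. Give each filling the multiplier $y$ times the product of the shares of the non-anchor ports at its positions. The load on a moving port is then its force times the ratio of demand to supply in its class. Each moving port thus has a positive residual force, and the residual energies sum to $O(\varepsilon)$.

*Step 3: springs.* For each type $\sigma$ with moving ports, fix $a\in\Gamma$ and positions $i\ne j$ with $\operatorname{sgn}a_i=\sigma$. This is possible because $\mathcal E_\sigma>0$. If $\Gamma$ has a mixed vector, choose them with $\operatorname{sgn}a_j=-\sigma$.

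For each moving port of type $\sigma$, with velocity $w$ and residual force $b$, add a block called a *spring*. Its interval has length $1/4$, with the endpoint of type $\operatorname{sgn}a_j$ at $1/2$. Give that port velocity $-w|a_i/a_j|$, and choose the weight so that its force is $b|a_j/a_i|$. Give the other port velocity zero.

Impose the constraint $a$ with the old port at $i$, the spring's moving port at $j$ and anchor ports elsewhere. With multiplier $b/|a_i|$, both ports have load equal to force. The springs have total energy $O(\varepsilon)$, so they change $H$ by $O(\varepsilon)$.

*Step 4: caps.* Make the anchor heavy enough that its forces exceed its loads. Cap every port of velocity zero, using its residual force as the multiplier. This gives property 1. The vector of velocities lies in $E$, and its value under $q$ is $H-O(\varepsilon)$, which is positive for small $\varepsilon$.

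*Step 5: leaving one unstable direction.* On $E$ the capped ports vanish, and every other non-spring port is a negative multiple of its spring's moving port. So the moving spring ports determine a vector of $E$.

We may shorten a spring, keeping its moving endpoint fixed and adjusting its weight to preserve the force $g$ there. After resetting the cap and multiplier at its other end, property 1 still holds. On $E$, the spring's coefficient in $q$ is $g\,(\pm f'(1/2)-F(1/2)/m)$, where $m$ is the probability of its interval. This decreases continuously to $-\infty$. So we may subtract from $q$ any nonnegative multiple of $\xi_k^2$, for any moving spring port $k$.

For a set $J$ of such ports, let $E_J=\{\xi\in E:\xi_k=0\text{ for all }k\in J\}$. First subtract a small multiple of $\sum_k\xi_k^2$, so that $q$ keeps a positive value and is nondegenerate on every $E_J$. Only finitely many multiples cause degeneracy.

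Let $J$ be maximal such that $q$ takes a positive value on $E_J$. Since $E_J\ne0$, there is a moving spring port $e\notin J$, and $q$ is negative definite on $E_{J\cup\{e\}}$. Now subtract a large multiple of $\sum_{k\in J}\xi_k^2$. By compactness of the unit sphere, $q$ becomes negative definite on $E_{\{e\}}$, and it is unchanged on $E_J$. This gives property 2. Properties 3 and 4 hold with $e'$ the port to which this spring is attached. ∎

**Two wells.** From now on, let $v\in E$ be the vector with $v_e=1$ that is $q$-orthogonal to $E_{\{e\}}$. Then $\chi:=q(v)>0$ and $v_{e'}<0$, and $v$ vanishes on the anchor.

**Lemma 6.** *For every $\eta\in(0,1/2)$ there are $s,\gamma>0$, rational boxes $U^\pm$ within $\ell_\infty$-distance $\eta s$ of $z^\circ\pm sv$, and a box program on the same blocks with the following properties. Its data are rational, apart from a cap $z_e\le c$ with $c$ ranging over a rational interval $[c_-,c_+]$. For each $c$, the point $z^\circ$ is feasible, and all feasible points within $\gamma$ of the optimal value lie in $U^-\cup U^+$. They lie in $U^-$ if $c=c_-$, and in $U^+$ if $c=c_+$.*

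*Proof.* Fix a small $\tau>0$. For $h\in[1-\tau,1+\tau]$, add the caps
$$z_e\le z_e^\circ+sh,\qquad z_{e'}\le z_{e'}^\circ+s|v_{e'}|,\qquad z_k\le z_k^\circ+2s\|v\|_\infty\ \text{ for all ports }k.$$
Make the data rational by changing the weights by at most $s^3$, and raising the right-hand sides and the two ends of the variable cap by at most $s^3$. Put $\gamma=\chi\tau s^2/4$ and $\bar h=\max(1,h)$. Uniformly for bounded $\xi$,

$$\Phi(z^\circ+s\xi)-\Phi(z^\circ)=s\,y\cdot C\xi+\tfrac12s^2q(\xi)+o(s^2).\tag{5}$$

Both $\xi=-v$ and $\xi=hv$ are feasible. So the optimum exceeds $\Phi(z^\circ)$ by at least $\chi\bar h^2s^2/2-o(s^2)$.

Let $s\to0$, let $h$ converge, and let $z=z^\circ+s\xi$ be feasible and within $\gamma$ of optimal. Then eventually $\Phi(z)\ge\Phi(z^\circ)$. The caps give $z\le\bar z$ for a point $\bar z=z^\circ+O(s)$. Since the partial derivatives of $\Phi$ are bounded below by a positive constant,
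$$\|\bar z-z\|_1=O(\Phi(\bar z)-\Phi(z))=O(s).$$
So $\xi$ is bounded.

Every entry of $C\xi$ is at most $s^2$, and $y$ is positive. By (5), any limit point $\xi$ therefore satisfies
$$C\xi=0,\qquad q(\xi)\ge\chi(\bar h^2-\tau/2).$$
Write $\xi=tv+\zeta$ with $\zeta\in E_{\{e\}}$. The first two caps give $-1\le t\le h$, and $q(\xi)=\chi t^2+q(\zeta)$. Hence $t^2\ge\bar h^2-\tau/2$ and $\|\zeta\|=O(\sqrt\tau)$.

For small $\tau$, this puts $\xi$ within $\eta/2$ of $v$ or $-v$. The bound on $t^2$ excludes $t>0$ when $h=1-\tau$, and excludes $t<0$ when $h=1+\tau$. So the lemma holds for all small $s$, with any rational boxes $U^\pm$ lying between the cubes of radii $2\eta s/3$ and $\eta s$ about $z^\circ\pm sv$. ∎

**The gadget.** The program of Lemma 6 is a fixed finite object. Choose $N_0$ so that all $N_0p_j$ are integers at least $2$, and let $N$ be a large multiple of $N_0$. Replace block $j$ by $n_j=Np_j$ variables with prior $F_j$, and impose each constraint on all choices of variables from the corresponding blocks. This is an instance over $\Gamma$ of size $N^{O(1)}$.

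Let $z$ record the smallest interval containing each block. The constraints hold exactly when $z$ is feasible for the box program. Let $Z_c$ be the probability of this event.

**Lemma 7.** *Conditioned on the constraints, $z\in U^-\cup U^+$ with probability $1-e^{-\Omega(N)}$, uniformly in $c$. For some rational $c$, each well has probability at least $1/2-e^{-\Omega(N)}$. For $\delta\ge1/N$, in time $N^{O(1)}$ we can find a rational $c$ for which both probabilities are $1/2\pm\delta$, and compute $Z_c$ within a factor $1\pm\delta$.*

*Proof.* Before conditioning, $z$ has density
$$W(z)=\prod_jn_j(n_j-1)F_j(l_j)F_j(r_j)\,(G_j(r_j)-G_j(l_j))^{n_j-2}.$$
So $\Omega(e^{N\Phi})\le W\le N^{O(1)}e^{(N-N_0)\Phi}$.

Let $z^*$ be an optimum, with value $\Phi^*$. As $\Phi^*\ge\Phi(z^\circ)$, its intervals have length $\Omega(1)$. Lowering each port of $z^*$ by at most $1/N$ preserves feasibility and costs $O(1/N)$ in $\Phi$. Hence $Z_c\ge N^{-O(1)}e^{N\Phi^*}$, and on the feasible set

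$$W/Z_c\le N^{O(1)}e^{-(N-N_0)(\Phi^*-\Phi)}.\tag{6}$$

With Lemma 6 this proves the first claim. It also shows that the probability of $U^+$ is exponentially close to $0$ at $c_-$ and to $1$ at $c_+$. Lowering $c$ by $t$ removes a slab of probability at most $N^{O(1)}t$, by (6). So the well probabilities are $N^{O(1)}$-Lipschitz in $c$, which gives the second claim.

The feasible parts of $U^\pm$ are polytopes of constant dimension, on which $\log W$ is $O(N)$-Lipschitz. Riemann sums of inverse polynomial mesh therefore give the integrals of $W$ over them within $\delta Z_c/10$, with (6) controlling the boundary cells. Try all $c$ on a grid of inverse polynomial mesh. ∎

*Proof of Theorem 3.* Placing each variable at the midpoint of its block's interval in $z^\circ$ gives constant slack, so $D=O(1)$. Part 1 now follows from Lemma 7.

*Hardness.* We choose $a\in\Gamma$, positions $i\ne j$, and ports $e_1,e_2\in\{e,e'\}$ of types $\operatorname{sgn}a_i$ and $\operatorname{sgn}a_j$.

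- If $\Gamma$ is not monotone, some vector has two entries of one sign. By property 4 of Lemma 5 we can take $e_1=e_2$. Let the input be any graph, with its edges oriented arbitrarily.
- If $\Gamma$ is monotone, take $e_1=e$ and $e_2=e'$. Let the input be a bipartite graph, with its edges oriented from left to right.

Put $d_1=|a_iv_{e_1}|$ and $d_2=|a_jv_{e_2}|$, and apply Lemma 6 with $\eta\|a\|_1<\min(d_1,d_2)/2$.

Take one gadget for each of the $k$ vertices. For each edge $(u,w)$, impose the constraint $a$ with port $e_1$ of $u$ at position $i$, port $e_2$ of $w$ at position $j$, and anchor ports of $u$ elsewhere. As before, it is imposed on all choices of variables from these blocks.

Let $c^\circ$ be the value of its left side at $z^\circ$. When both gadgets are in wells, the left side is within $\eta s\|a\|_1$ of $c^\circ+s(\pm d_1\pm d_2)$, with signs determined by the wells. Take the right side to be a rational number very close to $c^\circ+s\max(d_1,d_2)$. The midpoints still have constant slack.

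Call a vertex *occupied* if its gadget is in the well that contributes the plus sign. This is well defined, because a vertex uses the same port on all its edges. When all gadgets are in wells, the edge constraints hold exactly when the occupied vertices form an independent set.

Use Lemma 7 with $\delta=\epsilon/k$, and with $N$ a polynomial so large that $ke^{-\Omega(N)}\le\epsilon2^{-k}$. If the graph has $I\ge1$ independent sets, then
$$\mu(K)=(1\pm O(\epsilon))\,Z_c^{\,k}\,2^{-k}I.$$
We know $Z_c^{\,k}$ to the same accuracy. This proves part 3 and the hardness in part 2.

*Reduction to #BIS.* Let $\Gamma$ be monotone. As in Section 3.2, $\mu(K)$ is approximated by a weighted count of the grid cubes inside $K$. Index a cube by $(k_1,\dots,k_n)$. Up to a known factor, we may take its weight to be $\prod_iw_i(k_i)$, where the $w_i(t)$ are positive integers of polynomial magnitude.

Introduce bits $[k_i\ge t]$. Their consistency conditions and all the constraints are implications between bits, or fix bits to constants. Up to another known factor, the weight is obtained by giving the bit $[k_i\ge t]$, for $t\ge2$, weight $w_i(t-1)$ when false and $w_i(t)$ when true.

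To give a bit $b$ weights $w<w'$, add a chain $b_{w'-1}\Rightarrow\dots\Rightarrow b_1$ and the implication $b_w\Rightarrow b$. The chain has $w$ solutions when $b$ is false and $w'$ when it is true. For $w>w'$, exchange the roles of true and false. It remains to count the solutions of a system of implications and constants, and this reduces to #BIS [7, 8]. ∎

## 4 Conclusions and Open Problems

For fixed smooth priors and a fixed language, a coordinatewise change of variables accounts for every case without bottlenecks, and all remaining cases are at least as hard as #BIS. Distance from log-concavity does not predict the outcome. An arbitrarily small fixed deviation is NP-hard under one language, and arbitrarily large deviations can be harmless under another.

In our hard instances each variable occurs in polynomially many constraints. We leave open the classification when this number is bounded, where the answer should depend on the bound. We also leave open the case of priors that vanish or have atoms.
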